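# THE NONLINEAR BOUNDARY OF INSTANCE NORMALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Instance normalization (IN) gives up the level of the input window in return for immunity to level shift. For linear forecasters the trade was recently solved: IN wins once the mean squared shift exceeds the variance $1/a$ of the best linear estimate of the level. We remove the linearity assumption and compare the best normalized and unnormalized forecasters among all measurable functions. When level and shift are Gaussian, IN is at least as good on *every* square-integrable target if and only if the shift variance is at least $\kappa_1/a$. The universal constant $\kappa_1$ is determined by products of two explicit $2\times2$ matrices, and $1.45<\kappa_1\le1.6$. Three further results follow. First, the number $k$ of removed statistics matters, which the linear theory cannot detect. A threshold exists for $k\le2$, the guarantee holds only for a bounded set of shift variances at $k=3$, and for $k\ge4$ there is an explicit target on which IN loses at every shift. Second, for any unimodal level distribution, the critical size of a deterministic shift equals a tail scale of that distribution up to absolute constants. Third, for any trained backbone, both sides of the trade can be computed without labels up to its in-distribution error, and a label-free correction attains the Bayes risk under shift up to that same error.

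## 1 INTRODUCTION

Most current forecasters subtract the mean of each input window, predict from what remains, and add the mean back (Kim et al., 2022). This makes the forecast error insensitive to a change of level. It also discards whatever the level says about the future, and experiments find both gains and losses (Berthelier et al., 2026). How large must the shift be before normalization pays?

Anonymous (2026) answers this for linear forecasters. Let $\Gamma$ be the window covariance, $a=\mathbf 1^\top\Gamma^{-1}\mathbf 1$, and $b$ one minus the sum of the optimal weights. Normalization costs $b^2/a$, and a shift $\delta$ costs the unnormalized model $b^2\delta^2$. The target enters only through $b$, so the boundary $\delta^2=1/a$ is the same for all targets with $b\neq0$. For nonlinear backbones, that work proves shift equivariance and a decomposition in terms of labeled residuals, but it gives no boundary. Its statistic for deep models lacks a price term, and it leaves a label-free rule open.

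This paper finds the boundary for arbitrary forecasters. Even its existence is in doubt at the outset. A nonlinear forecaster need not deteriorate as the shift grows, because far from the training levels it may behave just like the normalized one. The two risks then converge, and the winner is decided by a term that vanishes in the limit. We determine when that term has a guaranteed sign.

The projection identity in Sec. 3 and the tools in the proofs are classical, and Sec. 2 credits them. What is new is the sharp comparison of the two risks and its dependence on dimension.

**Our contributions.** **(C1)** An exact criterion for IN to be at least as good on every target under Gaussian level and shift. For mean-only IN it is the sharp threshold $\kappa_1/a$ (Thm. 1). **(C2)** A critical dimension: for Gaussian levels, some shift distribution carries this guarantee if and only if at most three statistics are removed (Thm. 2). **(C3)** The boundary for non-Gaussian windows and deterministic shifts, up to absolute constants (Thm. 3). **(C4)** A label-free price and a label-free correction for any trained backbone (Thm. 4).

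Sec. 3 sets up the comparison, Secs. 4–5 locate the boundary, and Sec. 6 passes to trained models.

## 2 RELATED WORK

**Normalization in forecasting.** Toner and Darlow (2024) identify linear forecasting with IN as constrained regression. The closest work is Anonymous (2026), whose shift model we use. Our Thms. 1–3 extend its regime boundary (its Prop. 2 and Cor. 1) and its nuisance-subspace criterion (its Thm. 4) from linear to arbitrary forecasters. Our Thm. 4 addresses its finite-sample result (its Thm. 2) and its interpolation rule, SoftIN.

**Equivariance and risk.** Saied and Fleuret (2026) study normalization equivariance for arbitrary backbones. Elesedy and Zaidi (2021) compute the benefit of equivariance by orthogonal projection when the data distribution is symmetric. Lawrence et al. (2025) show that symmetrization can hurt when it is not. No probability distribution is translation invariant, so our setting is always of the second kind. We know of no earlier sharp threshold on the shift that holds for all targets.

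**Classical antecedents.** The best normalized forecaster is the prediction analogue of the estimator of Pitman (1939). The inequality we need is a nonlocal Poincaré inequality. Such inequalities are known for fractional kernels (Mouhot et al., 2011), but here the kernel is a probability density and the constant must be at most one. We use Perron–Frobenius and Schur arguments, the fact that Gaussian kernels compose like $2\times2$ matrices (Howe, 1988), and weighted Hardy inequalities (Muckenhoupt, 1972). The growth rate in (3) below is a matrix pressure in the sense of Feng and Lau (2002). The target in Thm. 2 is the shrinkage field of James and Stein (1961), and its analysis adapts the comparison of sphere and ball averages in Brandwein and Strawderman (1991).

## 3 SETUP: INSTANCE NORMALIZATION AS A PROJECTION

Let the window $x\in\mathbb R^L$ and the target $y\in\mathbb R^H$ be square-integrable. Fix $U\in\mathbb R^{L\times k}$ of full column rank and $\Psi\in\mathbb R^{H\times k}$. At deployment the pair becomes $(x+U\delta,\ y+\Psi\delta)$, where $\delta\in\mathbb R^k$ is fixed, or random and independent of $(x,y)$. Risk means expected squared error on this shifted pair.

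Split the window into its *level* $c=(U^\top U)^{-1}U^\top x$ and its *shape* $z=x-Uc$. A shift sends $(z,c)$ to $(z,c+\delta)$. A normalized forecaster has the form $\Psi c+G(z)$, with $G$ any measurable backbone. Mean-only IN is the case $k=1$, $U=\mathbf 1$, $\Psi=\mathbf 1_H$. Removing a trend as well gives $k=2$. Removing each channel's mean before a cross-channel backbone makes $k$ the number of channels.

Let RAW and IN denote the best unrestricted and the best normalized forecaster under the training distribution. Thus RAW is
$$f(x)=\mathbb E[y\mid x]=\Psi c+g(z,c),\qquad\text{with training risk } R_0=\mathbb E\|y-f(x)\|^2 .$$

**Proposition 1** (price and exposure). *We have $\mathrm{Risk}_{\rm IN}=R_0+P$ and $\mathrm{Risk}_{\rm RAW}=R_0+\mathcal E$, where*
$$P=\mathbb E\big\|g(z,c)-\mathbb E[g(z,c)\mid z]\big\|^2,\qquad \mathcal E=\mathbb E\|g(z,c+\delta)-g(z,c)\|^2. \tag{1}$$

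*Proof.* The residual $y-f(x)$ has mean zero given $(x,\delta)$. Hence any forecaster $\hat f=\Psi c+\hat g(z,c)$ satisfies
$$\mathrm{Risk}(\hat f)=R_0+\mathbb E\|\hat g(z,c+\delta)-g(z,c)\|^2. \tag{2}$$
RAW takes $\hat g=g$. The best function of $z$ alone is $\mathbb E[g\mid z]$, whatever the shift. □

We call $P$ the *price* and $\mathcal E$ the *exposure*, and write $\mathcal E(\delta)$ when the shift is fixed. For mean-only IN with centered, jointly Gaussian $(x,y)$ and $H=1$, they reduce to $b^2/a$ and $b^2\,\mathbb E\delta^2$.

**Definition.** Given the distribution of $x$, a shift distribution is **safe** if $\mathcal E\ge P$ for every measurable $g$ with $\mathbb E\|g(z,c)\|^2<\infty$.

Every such $g$ arises from some target. Safety therefore says that IN is at least as good as RAW on all targets, however RAW extrapolates outside the training support. It does not depend on $H$, because both quantities in (1) are sums over output coordinates.

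## 4 THE BOUNDARY, FOR EVERY TARGET

This section assumes a Gaussian level:

**(G)** Given $z$, the level $c$ has distribution $\mathcal N(m(z),\Sigma)$, with $\Sigma\succ0$.

The shape distribution, the function $m$ and the target are arbitrary. Gaussian windows satisfy (G) with $\Sigma=(U^\top\Gamma^{-1}U)^{-1}$, which equals $1/a$ for mean-only IN.

No single fixed shift is safe, since $g$ can be periodic in that shift. We take $\delta\sim\mathcal N(0,t\Sigma)$ here and return to fixed shifts in Sec. 5. For linear targets the boundary is $t=1$ for every $k$ (Anonymous, 2026, Thm. 4). A cubic already breaks it: with $k=1$, $m=0$ and $\Sigma=t=1$, the function $g=24c-c^3$ has $P=447$ and $\mathcal E=375$.

To state the correct boundary, put
$$\rho=\frac1{1+t},\qquad q=(1-\rho)\sqrt{\rho(2+\rho)},\qquad M_1=\begin{pmatrix}1&q\\0&\rho^2\end{pmatrix},\qquad M_2=\begin{pmatrix}\rho^2&0\\q&1\end{pmatrix}.$$
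For a word $w\in\{1,2\}^n$, let $M_w=M_{w_1}\cdots M_{w_n}$, and let $|M_w|$ be the sum of its entries. Define
$$\lambda_k(t)=\rho\,\lim_{n\to\infty}\Big(\sum_{w\in\{1,2\}^n}|M_w|^{-1-k/2}\Big)^{1/n}. \tag{3}$$
The limit exists because the sums are supermultiplicative.

**Theorem 1** (nonlinear regime boundary). *Assume (G) and let $t>0$. The shift distribution $\mathcal N(0,t\Sigma)$ is safe if and only if $\lambda_k(t)\le1$. Moreover:*

*(i) For $k=1,2$ it is safe if and only if $t\ge\kappa_k$, where $\kappa_k=\min\{t:\lambda_k(t)\le1\}$ and*
$$1.45<\kappa_1\le1.6,\qquad 1.8<\kappa_2\le2.2 .$$
*If $k=1$ and $t>\kappa_1$, then IN is strictly better on every target with $P>0$.*

*(ii) For $k=3$ it is safe at $t=9$ and unsafe for every $t\ge31$.*

*(iii) For $k\ge4$ it is never safe.*

Table 1: Values of $t$ at which IN is at least as good as RAW on all targets of a class.

| targets | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
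|---|---|---|---|---|
| linear (Anonymous, 2026) | $t\ge1$ | $t\ge1$ | $t\ge1$ | $t\ge1$ |
| all (Thm. 1) | $t\ge\kappa_1$ | $t\ge\kappa_2$ | a bounded nonempty set | none |

For mean-only IN, covering every nonlinear target raises the critical standard deviation of the shift by between 20% and 27%. The threshold also extends to windows whose level variance depends on their shape.

**Corollary 1** (shape-dependent level variance). *Let $k=1$ and $c\mid z\sim\mathcal N(m(z),v(z))$ with $v>0$. Then $\mathcal N(0,\tau^2)$ is safe if and only if $\tau^2\ge\kappa_1\operatorname{ess\,sup}v(z)$.*

Proofs: App. A.

### 4.1 FOUR REMOVED STATISTICS: IN CAN LOSE AT EVERY SHIFT

Part (iii) does not depend on the shift being Gaussian. One target defeats normalization at all shifts simultaneously.

**Theorem 2** (critical dimension). *Assume (G) with $k\ge4$ and $H\ge4$. Let $u$ and $v$ be the first four coordinates of $\Sigma^{-1/2}(c-m(z))$ and $\Sigma^{-1/2}\delta$. Let $g$ equal $u/\|u\|^2$ in four outputs and zero in the rest. Then $P=1/2$, and for every fixed $\delta\in\mathbb R^k$,*
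$$\mathrm{Risk}_{\rm IN}-\mathrm{Risk}_{\rm RAW}=\mathbb E\,\frac{(R^2-\|v\|^2)_+}{R^4}>0,\qquad R^2\sim\chi^2_4. \tag{4}$$
*Consequently, under (G) and for any $H\ge1$, a safe shift distribution exists if and only if $k\le3$.*

Proof: App. B. Stein's phenomenon begins in dimension three and says that *some* rule dominates the best equivariant one. Here the dominating rule is the ordinary regression function, fitted with no regard to shift. By Thm. 1(ii), that cannot happen in dimension three.

## 5 NON-GAUSSIAN WINDOWS: THE TAILS SET THE BOUNDARY

Let $k=1$ and drop (G). Assume only that, given $z$, the level has a unimodal density $p_z$, with a measurably chosen mode $m(z)$. Define the *tail scale* by
$$s(z)=\max\Big\{\sup_{u>m(z)}\frac{\Pr(c>u\mid z)}{p_z(u)},\ \sup_{u<m(z)}\frac{\Pr(c<u\mid z)}{p_z(u)}\Big\},\qquad s=\operatorname{ess\,sup}s(z),$$
with $0/0=0$. For deterministic shifts, the counterpart of the linear boundary is the radius beyond which IN has the better worst-case risk on all targets:
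$$D_\star=\inf\Big\{D\ge0:\ \sup_{|\delta|\le D}\mathcal E(\delta)\ge P\ \text{ for every } g\Big\}.$$

**Theorem 3** (unimodal levels). *(i) Let the shift have an absolutely continuous density $h$ with Fisher information $I=\int h'^2/h$, and suppose $h\ge h_0>0$ on $[-2r,2r]$. It is safe whenever*
$$4Is\,(1+5s/r)\le h_0. \tag{5}$$
*In particular, $\mathcal N(0,\tau^2)$ is safe for all $\tau\ge22s$.*

*(ii) We have $s/6\le D_\star\le100\,s$, including when $s=\infty$.*

*(iii) If each $p_z$ is log-concave and $\sigma^2=\operatorname{ess\,sup}\operatorname{Var}(c\mid z)$, then $\sigma/\sqrt2\le s\le\sqrt{12}\,\sigma$.*

Proof: App. C. For log-concave levels, the boundary is thus of the order of the level's conditional standard deviation, as in the linear theory. Student-$t$ windows with finite variance have a finite linear boundary but $s=D_\star=\infty$. No boundary for all targets can therefore be stated in terms of second moments alone.

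## 6 FINITE SAMPLES: A LABEL-FREE RULE FOR ANY BACKBONE

Let $\hat f=\Psi c+\hat g(z,c)$ be any trained forecaster. We condition on its training data, which may be arbitrarily dependent among themselves but are independent of $(x,y,\delta)$. Write $\varepsilon^2=\mathbb E\|\hat f(x)-f(x)\|^2$ for its excess risk without shift.

Let $\hat P$ and $\hat{\mathcal E}$ be the quantities (1) with $\hat g$ in place of $g$. For a shifted window $x'$ with shape $z$ and level $c'=c+\delta$, define the **level-resampled** forecaster
$$\tilde f(x')=\Psi c'+\mathbb E[\hat g(z,c)\mid z,c'].$$
All three depend only on $\hat f$ and on the distributions of inputs and shifts, so none uses a label. In the setting of Thm. 1, $\tilde f$ averages the backbone over levels drawn from $\mathcal N\big(m(z)+\rho(c'-m(z)),\,(1-\rho)\Sigma\big)$.

**Theorem 4** (trained backbones). *Suppose $\varepsilon$ and $\hat{\mathcal E}$ are finite. Parts (i) and (ii) need no further distributional assumption.*

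*(i) We have*
$$\big|\hat P^{1/2}-P^{1/2}\big|\le\varepsilon,\qquad \big|\hat{\mathcal E}^{1/2}-(\mathrm{Risk}(\hat f)-R_0)^{1/2}\big|\le\varepsilon .$$
*Hence $\hat{\mathcal E}-\hat P$ has the sign of $\mathrm{Risk}(\hat f)-\mathrm{Risk}_{\rm IN}$ whenever $|\hat{\mathcal E}^{1/2}-\hat P^{1/2}|>2\varepsilon$. Under a safe shift distribution, $(\mathrm{Risk}(\hat f)-R_0)^{1/2}\ge P^{1/2}-2\varepsilon$.*

*(ii) Let $R_\star$ be the least risk of any forecaster under the shift distribution. Then $\mathrm{Risk}(\tilde f)\le R_\star+\varepsilon^2$.*

*(iii) Consider mean-only IN with $H=1$ and $\delta\sim\mathcal N(0,\tau^2)$. Let $\hat f$ be least squares on $T>L+1$ independent copies of a centered Gaussian pair $(x,y)$ with $\Gamma\succ0$. With $\rho=1/(1+a\tau^2)$, the risk averaged over training samples is*
$$\mathbb E\,\mathrm{Risk}(\tilde f)=R_0+(1-\rho)\frac{b^2}{a}+R_0\,\frac{L-1+\rho}{T-L-1}.$$

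Proof: App. D. By (ii), level resampling is within $\varepsilon^2$ of RAW, of IN and of every SoftIN mixture, or better than them. It requires no control over how the backbone extrapolates. In the setting of (iii), the uncorrected risk is $R_0+\tau^2b^2+R_0(L+a\tau^2)/(T-L-1)$ (Anonymous, 2026, Thm. 2). Resampling replaces the unbounded fragility term $a\tau^2$ by the negative number $\rho-1$.

## 7 LIMITATIONS AND CONCLUSION

The shift is additive and independent of the window, and division by the window standard deviation is not treated. The exact criterion needs a conditionally Gaussian level and a shift covariance proportional to $\Sigma$. We characterize and bracket $\kappa_1$ and $\kappa_2$ but have no closed form for them, and we do not show that the safe set for $k=3$ is an interval. The constants in Thm. 3 are not optimized. Safety concerns all targets at once, so IN may still win on a given target under an unsafe shift. Thm. 4 takes the input and shift distributions as known. We report no experiments.

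**Conclusion.** For one Gaussian level, the linear boundary extends to all forecasters at the cost of a factor of about $1.5$ in variance. When four or more statistics are removed, no shift is large enough to guarantee that normalization helps.

# APPENDIX

**Reader's guide.** App. A is the main argument. It turns safety into a bound on an operator norm, computes that norm, and studies its dependence on $t$. Its case $k\ge4$ uses identity (4), which App. B proves independently.

## A PROOF OF THEOREM 1 AND COROLLARY 1

Throughout, $\theta=1-\rho$ and $\nu=1+k/2$.

### A.1 Reduction to an operator inequality

Condition on $z$, standardize the level, and treat each output separately. Safety is then equivalent to
$$\mathbb E\big(g(c+\delta)-g(c)\big)^2\ge\operatorname{Var}g(c)$$
for all scalar $g$ with $\mathbb Eg(c)^2<\infty$, where $c\sim\mathcal N(0,I_k)$ and $\delta\sim\mathcal N(0,tI_k)$.

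Rescale to $V=\sqrt\rho\,c$ and $W=\sqrt\rho\,(c+\delta)$. Then $W$ has the standard Gaussian distribution $\gamma$, and $V\mid W\sim\mathcal N(\rho W,\rho\theta I)$. If $g(V)$ is square-integrable and $g(W)$ is not, the exposure is infinite. So it suffices to consider $g\in L^2(\gamma)$. The density of $V$ is at most $\rho^{-k/2}$ times that of $W$. Hence $g(V)$ is square-integrable for all such $g$, and
$$Kg(u)=\mathbb E[g(V)\mid W=u]$$
defines a bounded operator on $L^2(\gamma)$. With $S=K+K^*$,
$$Q(g):=\mathbb E\big(g(W)-g(V)\big)^2-\operatorname{Var}g(V)=\|g\|^2-\langle g,Sg\rangle+\big(\mathbb Eg(V)\big)^2. \tag{6}$$
Safety means $Q\ge0$. Adding a constant to $g$ does not change $Q$.

### A.2 A basis in which the operator is nonnegative

Let $h_\alpha$ be the orthonormal Hermite polynomials, with generating function
$$e_\zeta(u)=e^{\zeta\cdot u-\|\zeta\|^2/2}=\sum_\alpha h_\alpha(u)\,\zeta^\alpha/\sqrt{\alpha!}.$$
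The conditional distribution of $V$ gives
$$Ke_\zeta=e^{-\theta\|\zeta\|^2/2}\,e_{\rho\zeta}. \tag{7}$$
Comparing coefficients shows that $Kh_\alpha$ is a combination of the $h_{\alpha-2j}$. The coefficients are polynomials in $\rho$ and have sign $(-1)^{|j|}$.

For $\eta\in\{0,1\}^k$, let $\mathcal H_\eta$ be the closed span of the signed basis $\{(-1)^{|j|}h_{\eta+2j}:j\in\mathbb N_0^k\}$. These parity classes decompose $L^2(\gamma)$ orthogonally. The operators $K$ and $K^*$ preserve each class and have *nonnegative matrices* in its signed basis. Write $S_\eta$ for the restriction of $S$ to $\mathcal H_\eta$.

**Lemma 1.** *Let $A$ be a bounded symmetric matrix with nonnegative entries, and let $p\in\ell^2$ be strictly positive. Then*

*(a) $\|A\|=\sup_{\|g\|=1}\langle g,Ag\rangle=\lim_n\langle p,A^{2n}p\rangle^{1/(2n)}$;*

*(b) $\langle g,Ag\rangle\le\sum_jg_j^2\,(Ap)_j/p_j$.*

*Proof.* The first equality in (a) follows from $|\langle g,Ag\rangle|\le\langle|g|,A|g|\rangle$. A finitely supported unit vector $g$ satisfies $|g|\le Cp$ for some $C$. Jensen's inequality for the spectral measure then gives
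$$\|Ag\|^{2n}\le\langle g,A^{2n}g\rangle\le C^2\langle p,A^{2n}p\rangle\le C^2\|p\|^2\|A\|^{2n}.$$
Taking roots and using the density of such $g$ proves (a). For (b), use $2g_ig_j\le g_i^2p_j/p_i+g_j^2p_i/p_j$. □

Fix $\eta$, and put $\ell=|\eta|$ and $\mu=k/2+\ell$. For $0\le\beta<1$ define
$$G_\beta(u)=(1-\beta)^{-\mu}\,u^\eta\exp\Big(-\frac{\beta\|u\|^2}{2(1-\beta)}\Big).$$
A Gaussian integral gives $\langle G_\beta,e_\zeta\rangle=\zeta^\eta e^{-\beta\|\zeta\|^2/2}$. So $G_\beta\in\mathcal H_\eta$, and its $j$th coordinate in the signed basis is
$$\beta^{|j|}\,\frac{\sqrt{(\eta+2j)!}}{2^{|j|}\,j!}. \tag{8}$$
Summing the binomial series gives $\langle G_\beta,G_{\beta'}\rangle=(1-\beta\beta')^{-\mu}$. Both operators preserve this family up to scalars:
$$K^*G_\beta=\rho^\ell\,G_{\theta+\rho^2\beta},\qquad KG_\beta=\rho^\ell(1-\theta\beta)^{-\mu}\,G_{\rho^2\beta/(1-\theta\beta)}. \tag{9}$$
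The first identity follows by pairing with $e_\zeta$ and using (7). The second is the Gaussian integral
$$K\big[u^\eta e^{-r\|u\|^2/2}\big]=\rho^\ell(1+r\rho\theta)^{-\mu}\,u^\eta\exp\Big(-\frac{r\rho^2\|u\|^2}{2(1+r\rho\theta)}\Big)$$
at $r=\beta/(1-\beta)$.

### A.3 Classes with an odd coordinate

Let $\omega=\sqrt{\rho(2+\rho)}/(1+\rho)$. Then $q=(1-\rho^2)\omega$ and $1-\omega^2=(1+\rho)^{-2}$, so $0<\omega<1$.

**Step 1 (an invariant cone).** Every row vector $\xi=(1,1)M_w$ satisfies
$$\omega\le\xi_2/\xi_1\le1/\omega. \tag{10}$$
This holds for the empty word. Right multiplication by $M_1$ replaces the ratio $r=\xi_2/\xi_1$ by $(1-\rho^2)\omega+\rho^2r$, a convex combination of $\omega$ and $r$. Multiplication by $M_2$ does the same to $1/r$.

**Step 2 (linearizing (9)).** For a nonzero vector $v\ge0$ in $\mathbb R^2$, set
$$N(v)=v_1+\omega v_2,\qquad \beta(v)=\frac{v_1}{(1+\rho)N(v)},\qquad \Phi(v)=N(v)^{-\mu}\,G_{\beta(v)}.$$
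Substitution gives
$$N(M_1v)=N(v),\qquad \beta(M_1v)=\theta+\rho^2\beta(v),$$
$$N(M_2v)=(1-\theta\beta(v))\,N(v),\qquad \beta(M_2v)=\frac{\rho^2\beta(v)}{1-\theta\beta(v)}.$$
Hence (9) reads $K^*\Phi(v)=\rho^\ell\Phi(M_1v)$ and $K\Phi(v)=\rho^\ell\Phi(M_2v)$.

**Step 3 (the norm).** Take $v_0=(1,0)^\top$ and $\beta_0=1/(1+\rho)$. By (8), $\Phi(v_0)=G_{\beta_0}$ has strictly positive coordinates. Step 2 gives
$$\langle G_{\beta_0},S^nG_{\beta_0}\rangle=\rho^{\ell n}\sum_{w\in\{1,2\}^n}N(M_wv_0)^{-\mu}\,\big(1-\beta_0\,\beta(M_wv_0)\big)^{-\mu}.$$
Since $0\le\beta(\cdot)\le\beta_0$, the last factor lies between $1$ and $(1-\beta_0^2)^{-\mu}$. By (10),
$$\frac{\omega^2}{1+\omega}\,|M_w|\le N(M_wv_0)\le|M_w|.$$
Lemma 1(a) therefore yields
$$\|S_\eta\|=\lim_n\Big(\sum_{w\in\{1,2\}^n}|M_w|^{-k/2}\,\big(\rho^n/|M_w|\big)^{\ell}\Big)^{1/n}.$$
Because $|M_w|^2\ge\det M_w=\rho^{2n}$, this is nonincreasing in $\ell$. We conclude that
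$$\|S_\eta\|\le\lambda_k\ \text{ for all }\eta\ne0,\qquad\text{with equality when }|\eta|=1. \tag{11}$$

On these classes $\mathbb Eg(V)=0$. By (6) and Lemma 1(a), if $\lambda_k>1$ then the shift is unsafe.

### A.4 The even class

Suppose $k\le3$ and $\lambda_k\le1$. We show that $\langle g,Sg\rangle<\|g\|^2$ for every nonzero $g\in\mathcal H_0$ orthogonal to the constants.

**Step 1 (a lower bound on $\lambda_k$).** In a class with $\ell=1$, the first basis vector is $G_0$. By (9), the first row of $K$ is $\rho G_\theta$. So $S_\eta$ dominates $\rho(G_0G_\theta^\top+G_\theta G_0^\top)$ entrywise. The largest eigenvalue of the latter matrix is $\rho(\langle G_0,G_\theta\rangle+\|G_\theta\|)$. Since $1-\theta^2=\rho(2-\rho)$,
$$\lambda_k\ge\rho+\rho\,\big(\rho(2-\rho)\big)^{-\nu/2}. \tag{12}$$
This holds for all $k$ and $t$.

**Step 2 (a scalar inequality).** From $\lambda_k\le1$ and (12) we get $\rho^2\le\theta^2(\rho(2-\rho))^\nu$. Put $C=\big((1+\rho)/(2\rho)\big)^{k/2}\ge1$. Then, using $\nu\le5/2$,
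$$\frac{C\rho}2=\frac{\rho^2}{1+\rho}\Big(\frac{1+\rho}{2\rho}\Big)^{\nu}\le\theta\,\frac{1-\rho}{1+\rho}\Big(1+\frac{\rho\theta}2\Big)^{\nu}\le\theta\,e^{-2\rho+\nu\rho/2}<\theta .$$
Consequently $C(\rho/2)^n<\theta^n$ for every $n\ge1$.

**Step 3 (the Schur test).** In $\mathcal H_0$ take $p=G_{\beta_0}-G_0$. Its constant coordinate is zero, and all its other coordinates are positive. By (9),
$$Sp=p+C\,G_{\rho/2}-G_\theta .$$
Step 2 and (8) give $(Sp)_j<p_j$ for every $j\ne0$. Lemma 1(b), applied to the submatrix indexed by $j\ne0$, proves the claim.

**The criterion.** Given $g$, subtract its $\gamma$-mean and decompose it into parity classes. For $k\le3$, the claim together with (6) and (11) shows that $\lambda_k\le1$ implies $Q(g)\ge0$. It also shows that $\lambda_k<1$ implies $Q(g)>0$ for nonconstant $g$.

For $k\ge4$, average (4) over the shift. By symmetry, each of the four components of that target has $Q<0$. Each lies in a class with $\ell=1$, so $\lambda_k>1$ and the shift is unsafe. This proves the criterion for every $k$, and also part (iii).

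### A.5 Monotonicity

Write $\hat M_i=M_i/\sqrt\rho$. Then
$$\lambda_k=\rho^{(2-k)/4}\lim_n\Big(\sum_w|\hat M_w|^{-\nu}\Big)^{1/n},\qquad \hat M_1=\begin{pmatrix}\rho^{-1/2}&(1-\rho)\sqrt{2+\rho}\\0&\rho^{3/2}\end{pmatrix}.$$
For any positive row vector $\xi$ in the cone (10),
$$\xi\,\frac{d\hat M_1}{d\rho}=\Big(-\frac{\xi_1}{2\rho^{3/2}},\ \ \frac{3\sqrt\rho}{2}\Big(\xi_2-\frac{\xi_1}{\omega}\Big)\Big)\le0 .$$
By symmetry the same holds for $\hat M_2$.

Differentiate $|\hat M_w|=(1,1)\hat M_w(1,1)^\top$ by the product rule. In each term, the row vector to the left of the differentiated factor lies in the cone, and the column vector to its right is nonnegative. So every $|\hat M_w|$ is nonincreasing in $\rho$. It follows that $\lambda_2$ is nonincreasing in $t$ and $\lambda_1$ is strictly decreasing in $t$.

By (11) and Lemma 1(a), $\lambda_k$ is a supremum of quadratic forms evaluated on finitely supported vectors. Each is a polynomial in $\rho$. Hence $\{t:\lambda_k(t)\le1\}$ is closed in $(0,\infty)$.

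### A.6 The constants

Let $d=q+\rho^2$ and $Z_n=\sum_{w\in\{1,2\}^n}|M_w|^{-\nu}$. The column sums of $M_1$ are $(1,d)$, and those of $M_2$ are $(d,1)$. Write $M_w(1,1)^\top=|M_w|\,(r_w,1-r_w)^\top$. Then
$$Z_{n+1}=\sum_w|M_w|^{-\nu}F(r_w),\qquad F(r)=\big(r+d(1-r)\big)^{-\nu}+\big(dr+1-r\big)^{-\nu}.$$
The function $F$ is convex on $[0,1]$ and symmetric about $1/2$, so $F\le F(1)$.

For a nonempty word, $M_w(1,1)^\top$ is a nonnegative combination of the columns of $M_{w_1}$. Hence $\max(r_w,1-r_w)\ge q/d$. If $q\ge\rho^2$, then $q/d\ge1/2$, and so $F(r_w)\ge F(q/d)$. Therefore
$$\rho\Big[(\rho^2+q/d)^{-\nu}+(q+\rho^2/d)^{-\nu}\Big]\le\lambda_k\le\rho\,(1+d^{-\nu}), \tag{13}$$
where the lower bound requires $q\ge\rho^2$.

Table 2: The closed forms in (13), with the bounds rounded outward. Every row has $q\ge\rho^2$.

| $k$ | $t$ | $\rho$ | $q$ | $d$ | conclusion |
|---|---|---|---|---|---|
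| 1 | 1.45 | 20/49 | 0.58676 | 0.75336 | $\lambda_1>1.005$ |
| 1 | 1.6 | 5/13 | 0.58934 | 0.73727 | $\lambda_1<0.993$ |
| 2 | 1.8 | 5/14 | 0.58983 | 0.71738 | $\lambda_2>1.001$ |
| 2 | 2.2 | 5/16 | 0.58444 | 0.68209 | $\lambda_2<0.985$ |
| 3 | 9 | 1/10 | 0.41243 | 0.42243 | $\lambda_3<0.963$ |

The first four rows and App. A.5 give the thresholds in (i). For $k=1$ and $t>\kappa_1$ we have $\lambda_1<1$. If $P>0$, then $g(z,\cdot)$ is nonconstant with positive probability, so App. A.4 gives $\mathcal E>P$.

The last row shows that $t=9$ is safe for $k=3$. If $t\ge31$, then $\rho\le1/32$, and (12) gives $\lambda_3>\rho^{-1/4}2^{-5/4}\ge1$. This proves (ii). □

### A.7 Proof of Corollary 1

For sufficiency, apply Thm. 1(i) conditionally on $z$, with $t(z)=\tau^2/v(z)$.

For necessity, the case $\tau=0$ is immediate, so let $\tau>0$ and suppose $t(z)<\kappa_1$ with positive probability. The form (6) is continuous on $L^2(\gamma)$, and polynomials are dense. For each such $z$, some polynomial in the standardized level with rational coefficients therefore has conditional exposure strictly below its conditional price. There are countably many such polynomials, so a single one works on a set of shapes of positive probability. Let $g$ equal that polynomial on this set and zero elsewhere. Then $\mathcal E<P$. □

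## B PROOF OF THEOREM 2

Given $z$, the vector $u$ is standard Gaussian in $\mathbb R^4$. Write $u=R\Omega$, with $\Omega$ uniform on the unit sphere and independent of $R$. For $g(u)=u/\|u\|^2$ we have $\mathbb E[g\mid z]=0$ and $P=\mathbb ER^{-2}=1/2$. Expanding the square in (1) gives
$$P-\mathcal E(\delta)=2\,\mathbb E\,g(u+v)\cdot g(u)-\mathbb E\|u+v\|^{-2}. \tag{14}$$

Newton's theorem states that, in $\mathbb R^4$, the average of $\|\cdot\|^{-2}$ over the sphere with center $v$ and radius $r$ is $\max(r,\|v\|)^{-2}$. Conditionally on $R$, the subtracted term in (14) is thus $\max(R,\|v\|)^{-2}$. In particular, all terms in (14) are finite.

For the first term, note that $\operatorname{div}g=2\|\cdot\|^{-2}$. The singularity contributes no flux, since the flux through a sphere of radius $r$ around it is $O(r^2)$. A ball of radius $R$ in $\mathbb R^4$ has volume $R/4$ times its surface area. For $R\neq\|v\|$, the divergence theorem gives
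$$2\,\mathbb E_\Omega\Big[g(v+R\Omega)\cdot\frac{\Omega}{R}\Big]=\operatorname*{avg}_{\text{ball}(v,R)}\|\cdot\|^{-2}=\int_0^1\frac{4r^3\,dr}{\max(rR,\|v\|)^2}.$$
This equals $\|v\|^{-2}$ if $R<\|v\|$, and $(2R^2-\|v\|^2)/R^4$ if $R>\|v\|$. Subtracting $\max(R,\|v\|)^{-2}$ and averaging over $R$ proves (4).

Averaging (4) over $\delta$ shows that no shift distribution is safe for $k\ge4$. For $k\le3$, Thm. 1 supplies a safe one. Safety does not depend on $H$, so the last assertion follows. □

## C PROOF OF THEOREM 3

**(i)** Fix $z$ and one output, write $p=p_z$, and place the mode at $0$. Truncating $g$ does not increase its exposure, and the truncated variances converge to $\operatorname{Var}g(c)$. So we may take $g$ bounded, with $\mathbb Eg(c)=0$. Put
$$A=\mathbb Eg(c+\delta)^2,\qquad \phi(u)=\mathbb Eg(u+\delta)-\mathbb Eg(\delta).$$
Then $\phi$ is bounded and continuously differentiable, with $\phi(0)=0$. Exposure minus price equals $A-2\int pg\phi$, so we must show $\int pg\phi\le A/2$.

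**Step 1 (smoothing).** We have $\phi'(u)=-\int g(u+\delta)h'(\delta)\,d\delta$. By Cauchy–Schwarz, $\phi'(u)^2\le I\,\mathbb Eg(u+\delta)^2$. Hence
$$J:=\int p\,\phi'^2\le IA.$$

**Step 2 (two Hardy bounds).** Let $\bar p(u)$ be the mass beyond $u$, on the side away from $0$. The inequality $\bar p\le sp$ integrates to $\Pr(|c|>r)\le e^{-r/s}$ for all $r\ge0$. In particular, $\mathbb E|c|\le s$.

By Cauchy–Schwarz and unimodality, $p(u)\phi(u)^2\le|u|J$. Integration by parts gives $\int p\phi^2\le2\int\bar p\,|\phi\phi'|\le2s\int p\,|\phi\phi'|$. These two facts yield, respectively,
$$\int p^2\phi^2\le sJ,\qquad \int p\,\phi^2\le4s^2J.$$

**Step 3 (the shifted density).** Let $\tilde p=p*h$ be the density of $c+\delta$. For $|u|\le r$,
$$\tilde p(u)\ge h_0\Pr(|c|\le r)\ge h_0(1-e^{-r/s})\ge\frac{h_0}{1+s/r}.$$
For $|u|>r$, integrating over the interval of length $r$ that runs from $u$ toward $0$ gives $\tilde p(u)\ge h_0\,r\,p(u)$. Steps 1–2 and (5) now give
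$$\int\frac{p^2\phi^2}{\tilde p}\le\frac{(1+s/r)\,s+4s^2/r}{h_0}\,J\le\frac A4 .$$
Since $\int g^2\tilde p=A$, Cauchy–Schwarz yields $\int pg\phi\le A/2$, as required.

For $\mathcal N(0,\tau^2)$, take $r=\tau/4$, $h_0=0.352/\tau$ and $I=\tau^{-2}$. Condition (5) becomes $4(s/\tau)(1+20s/\tau)\le0.352$, which holds for $\tau\ge22s$.

**(ii) Upper bound.** Let $s<\infty$, and take $h(\delta)=D^{-1}\cos^2(\pi\delta/(2D))$ on $[-D,D]$. Then $I=\pi^2/D^2$, and we may use $r=D/4$ and $h_0=1/(2D)$. Condition (5) becomes $8\pi^2(s/D)(1+20s/D)\le1$, which holds at $D=100s$. The supremum of $\mathcal E(\delta)$ over $[-D,D]$ is at least its average under $h$, and hence at least $P$.

**Lower bound.** Fix $0<s'<s$ and put $D=s'/6$. By continuity of the tail mass and monotonicity of $p_z$, the suprema defining $s(z)$ can be taken over rational $u$. After a reflection if necessary, there are therefore a single $u$ and a set $\mathcal Z$ of shapes of positive probability on which
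$$u>m(z),\qquad \pi_z:=\Pr(c>u\mid z)>s'p_z(u).$$
Given $z\in\mathcal Z$ and $c>u$, the overshoot $X=c-u$ has density at most $1/s'$. Under a given bound on the density, a uniform distribution minimizes the variance. So $X$ has standard deviation at least $s'/\sqrt{12}=\sqrt3\,D$. The variable $\min(X,D)$ has standard deviation at most $D/2$. Hence $(X-D)_+=X-\min(X,D)$ has standard deviation at least $(\sqrt3-\tfrac12)D$.

Take $g(z,c)=\mathbb 1_{\mathcal Z}(z)\,(c-u-D)_+$. For $|\delta|\le D$, its increment vanishes when $c\le u$ and is at most $D$ in absolute value otherwise. Therefore
$$\sup_{|\delta|\le D}\mathcal E(\delta)\le D^2\,\mathbb E[\pi_z\mathbb 1_{\mathcal Z}]<(\sqrt3-\tfrac12)^2D^2\,\mathbb E[\pi_z\mathbb 1_{\mathcal Z}]\le P.$$
So $D_\star\ge s'/6$. Now let $s'\uparrow s$.

**(iii)** Fix $z$, place the mode at $0$, and take $p$ upper semicontinuous. The tail bound in Step 2 gives $\operatorname{Var}(c\mid z)\le2s(z)^2$.

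For $u,r>0$ with $p(u)>0$, log-concavity gives $p(u+r)/p(u)\le p(r)/p(0)$. Integrating over $r$, and arguing likewise on the left, yields $s(z)\le1/p(0)$. The variance bound for bounded densities gives $1/p(0)\le\sqrt{12\operatorname{Var}(c\mid z)}$. Taking essential suprema finishes the proof. □

## D PROOF OF THEOREM 4

**(i)** The map $g\mapsto g-\mathbb E[g\mid z]$ is an orthogonal projection, and $\hat g(z,c)-g(z,c)$ has $L^2$ norm $\varepsilon$. This gives the first inequality.

By (2), $(\mathrm{Risk}(\hat f)-R_0)^{1/2}$ is the $L^2$ distance from $\hat g(z,c+\delta)$ to $g(z,c)$. The distance from the same variable to $\hat g(z,c)$ is $\hat{\mathcal E}^{1/2}$. The triangle inequality gives the second inequality, and the sign statement follows from the two together. Safety applied to $\hat g$ gives $\hat{\mathcal E}\ge\hat P$, and hence the last claim.

**(ii)** The shifted target is $y+\Psi\delta=\Psi c'+g(z,c)+(y-f(x))$. Its conditional mean given $x'$ is $\Psi c'+\mathbb E[g(z,c)\mid x']$, and this forecaster attains $R_\star$. By orthogonality and Jensen's inequality,
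$$\mathrm{Risk}(\tilde f)=R_\star+\mathbb E\big\|\mathbb E[\hat f(x)-f(x)\mid x']\big\|^2\le R_\star+\varepsilon^2. \tag{15}$$

**(iii)** Here $f(x)=w^\top x$, so $g(z,c)=w^\top z-bc$. Also $\operatorname{Var}(c\mid x')=(1-\rho)/a$. Therefore
$$R_\star=R_0+(1-\rho)\frac{b^2}a,\qquad \operatorname{Cov}\big(\mathbb E[x\mid x']\big)=\Gamma-\frac{1-\rho}{a}\,\mathbf 1\mathbf 1^\top .$$
The least-squares error $\hat w-w$ has mean zero. By the formula for the mean of an inverse Wishart matrix, its covariance is $R_0\Gamma^{-1}/(T-L-1)$. The excess over $R_\star$ in (15) thus has expectation
$$\frac{R_0}{T-L-1}\,\operatorname{tr}\Big(I_L-\frac{1-\rho}a\,\Gamma^{-1}\mathbf 1\mathbf 1^\top\Big)=R_0\,\frac{L-1+\rho}{T-L-1}.\qquad\square$$
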